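# Temporal-Difference Guidance from Few Noise Levels: A Sharp Oracle Inequality without Discretization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) guidance learns the value function of a diffusion model, and its spatial gradient, from value evaluations alone. Its known oracle inequality contains an additive discretization error and requires a convex class that satisfies an inverse inequality. We remove all three restrictions by sampling the TD residual at random dyadic scales. From $n$ trajectories, each seen at $K\ge5$ noise levels, our estimator has squared energy-norm error of order $a_{\rm app}^2+\frac Hn(1+\frac{\log^2n}{K})$, where $a_{\rm app}$ is the approximation error and $H$ is the metric entropy of the class. A matching lower bound shows that the factor $1+\log^2n/K$ is unavoidable when the dynamics are unknown. Thus order $\log^2n$ noise levels per trajectory are necessary and sufficient for the rate $H/n$, whereas a uniform grid needs nearly $\sqrt n$.

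## 1 Introduction

Guidance steers a frozen diffusion model toward a tilted data distribution by adding the drift $a_t\nabla\log f_t^*$. Here $f_t^*(x)=\mathbb E[Q\mid X_t=x]$ is the expected terminal weight. Because the sampler differentiates the learned function, its error should be measured in an energy norm $\|\cdot\|_{\mathscr E}$ that includes the gradient.

The paper *Temporal-Difference Guidance for Diffusion Models* (Anonymous, 2026; henceforth TDG) shows that TD learning controls this norm without evaluating derivatives or drifts. For $n$ trajectories observed on a uniform grid with $K$ steps, its Theorem 2 gives, with probability $1-\delta$,
$$
\|\widehat f-f^*\|_{\mathscr E}^2\le C_A\Big\{a_{\rm app}^2+\frac{d+\log(4/\delta)}n+\frac1{K^2}\Big\}.\tag{1}
$$
The class must be convex and satisfy a $d$-dimensional local covering condition. That condition implies an inverse inequality: on the class, a uniform norm involving the generator is at most $2A$ times the energy norm. The general bound of TDG (Theorem 4) does not assume this. However, it gives squared error no smaller than order $n^{-1/2}+K^{-1}$ when the local diameter in the uniform norm does not shrink. Each noise level costs a network evaluation, so polynomially large $K$ is expensive.

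We determine how the error depends on $K$ when the noise levels may be chosen freely. Our contributions are the following.

- **An oracle inequality with no grid term.** With any $K\ge5$ random noise levels, and with neither convexity nor an inverse inequality, sparse observation costs only the factor $1+\log^2n/K$ on the fast rate (Theorem 1).
- **A stronger bound in the original setting.** Under the hypotheses of (1), the term $K^{-2}$ disappears, and the dependence on $A$ falls from quadratic to polylogarithmic (Corollary 1).
- **Matching lower bounds.** No estimator improves the factor $1+\log^2n/K$, even if it chooses its noise levels using earlier trajectories. On a uniform grid, the rate $1/n$ requires $K\gtrsim\sqrt{n/\log n}$ (Theorem 2).

### 1.1 Related work

The setting, the norms and the TD energy identity come from TDG. Martingale formulations of continuous-time TD appear in Jia & Zhou (2022). Mou & Zhu (2024) and Mou (2025a) reduce grid error to a higher power of the step size, using extra smoothness and inverse inequalities for linear features. The model-free oracle inequality of Mou (2026) treats convex classes and also has an additive grid error.

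Mou (2025b) uses random observation times but requires the coefficients of the diffusion. Suchkov (2026) handles neural networks by testing a weak residual against differences of candidates, and requires the score and spatial derivatives. Chang et al. (2026) penalize the gradient directly. Like TDG, we use only values along sampled trajectories.

Allocation of observation times has been studied for linear-quadratic value estimation (Zhang et al., 2022), reward integration (Zhao et al., 2025) and functional data (Cai & Yuan, 2011). We know of no earlier sharp trade-off for the energy norm.

Several of our tools are borrowed. The dyadic expansion of a Riemann sum is that of Young (1936). Sampling its levels follows multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015), where squared logarithms are familiar in upper bounds. Selection by median-of-means comparisons follows Lugosi & Mendelson (2020) and Lecué & Lerasle (2020). We also use the forward–backward martingale decomposition of Lyons & Zheng (1988).

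## 2 Problem setup

Normalize the horizon to one. The sampling process on $\mathbb R^p$ is
$$dX_t=b_t(X_t)\,dt+\sigma_t\,dW_t,\qquad a_t=\sigma_t\sigma_t^\top,$$
with deterministic $\sigma_t$ and positive $C^2$ marginal densities $\rho_t$. Read backward in time, it is the noising diffusion, which has the same diffusion matrix and the drift $\widetilde b_t=-b_t+a_t\nabla\log\rho_t$.

Write $h[t]=h_t(X_t)$. The terminal weight $Q\ge0$ satisfies $\mathbb E[Q\mid X_{[0,1]}]=\mathbb E[Q\mid X_1]$, so $f^*[t]=\mathbb E[Q\mid X_t]$ is a martingale.

Let $\|\cdot\|_q$ denote the $L^q(\mathbb P)$ norm for finite $q$, and let $\|\cdot\|_\infty$ be the supremum over $(t,x)$. Put $\|h\|_{L^2}^2=\int_0^1\|h[t]\|_2^2dt$ and
$$
\begin{aligned}
\|h\|_{\mathscr E}^2&=\|h[0]\|_2^2+\|h[1]\|_2^2+\|h\|_{L^2}^2+\|\nabla h\|_{L^2}^2,\\
\|h\|_{\mathscr V}^2&=\|h\|_{\mathscr E}^2+\|\partial_th\|_{L^2}^2+\int_0^1\big(\|h[t]\|_4^2+\|\nabla h[t]\|_4^2\big)dt.
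\end{aligned}
$$
The space $\mathscr V$ is the closure, in the second norm, of the smooth functions with compact spatial support. Define
$$
R^+h=\partial_th+b\cdot\nabla h+\tfrac12\operatorname{Tr}(a\nabla^2h),\qquad
R^-h=-\partial_th+\widetilde b\cdot\nabla h+\tfrac12\operatorname{Tr}(a\nabla^2h).
$$
With the current velocity $w=b-\frac12a\nabla\log\rho$, we have $R^+-R^-=2(\partial_t+w\cdot\nabla)$. Finally, set
$$J(h)=\|h\|_\infty+\|\sigma^\top\nabla h\|_\infty+\|R^+h\|_\infty.$$

**Assumption 1 (Diffusion and target).** *We have $\kappa I\preceq a_t\preceq\Lambda I$ with $\kappa>0$, $M_4:=\sup_t\|w[t]\|_4<\infty$, and $f^*\in\mathscr V$.*

**Assumption 2 (Class).** *The nonempty class $\mathcal F\subset\mathscr V\cap C^{1,2}$ satisfies $\sup_{h\in\mathcal F}J(h)\le L$, and $\mathbb E[Q^2\mid X_1]\le L^2$.*

Set
$$a_{\rm app}=\inf_{v\in\mathcal F}\|v-f^*\|_{\mathscr V},\qquad C_0=6+\sqrt\Lambda+5M_4.$$
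Covering numbers $N(\cdot)$ use closed balls centered in the covered set.

*Remark 1.* These assumptions are weaker than those of TDG, which also require convexity, bounded $Q$ and bounded $R^-h$. TDG works with the discounted functions $e^{-\lambda(1-t)}h_t$. We need no discount, and undoing it changes the bounds only by constants depending on $\lambda$.

## 3 Multilevel temporal-difference guidance

**Residuals on nested grids.** Fix a depth $D\ge1$. For $0\le\ell\le D$ and $0\le k\le2^\ell$, let $t_{\ell,k}=k2^{-\ell}$. If the data lie on a uniform grid with $K\ge2^D$ steps, use $t_{\ell,k}=\lfloor Kk2^{-\ell}\rfloor/K$ instead. In both cases $t_{\ell,2k}=t_{\ell-1,k}$, and the gaps at level $\ell$ are at most $2^{1-\ell}$.

The TD residual of $h$, tested against $g$, is
$$r_\ell(h,g)=\sum_{k<2^\ell}\big(h[t_{\ell,k}]-h[t_{\ell,k+1}]\big)g[t_{\ell,k}]+(h[1]-Q)\,g[1].$$
Let $\mathfrak B_\ell(h,g)$ be the expectation of this expression with $Q$ deleted. The martingale property gives
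$$\mathbb E\,r_\ell(h,g)=\mathfrak B_\ell(h-f^*,g).\tag{2}$$
Refining the grid adds terms that each involve only three noise levels:
$$
r_\ell-r_{\ell-1}=\sum_{k<2^{\ell-1}}\zeta_{\ell,k},\qquad
\zeta_{\ell,k}=\big(g[t_{\ell,2k+1}]-g[t_{\ell,2k}]\big)\big(h[t_{\ell,2k+1}]-h[t_{\ell,2k+2}]\big).\tag{3}
$$
We measure $g$ at all levels at once, through
$$
V_\ell(g)=\sum_{k<2^\ell}\|g[t_{\ell,k+1}]-g[t_{\ell,k}]\|_2^2,\qquad
\|g\|_{(D)}^2=\|g[0]\|_2^2+\|g[1]\|_2^2+\max_{\ell\le D}V_\ell(g).
$$

**Proposition 1 (Population bounds).** *Under Assumptions 1 and 2, let $e,g$ be bounded, $v\in\mathcal F$ and $\ell\le D$. Then*

1. $\max_{j\le D}\mathfrak B_j(g,g)=\frac12\|g\|_{(D)}^2$;
2. $|\mathfrak B_\ell(e,g)|\le(D+1)\|e\|_{(D)}\|g\|_{(D)}$;
3. $|\mathfrak B_\ell(v-f^*,g)|\le C_0\|v-f^*\|_{\mathscr V}\|g\|_{(D)}$;
4. *for $g\in C^{1,2}$, $\|g\|_{\mathscr E}\le c_\kappa\big(\|g\|_{(D)}+2^{-D/2}J(g)\big)$, where $c_\kappa\ge1$ depends only on $\kappa$.*

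Appendix A contains the proof. The depth can be made large enough that the remainder in part 4 is negligible, because the finest grid never has to be observed in full.

### 3.1 The estimator

**Random design.** A *probe* draws a level $j$ uniformly from $\{1,\dots,D\}$, then $k$ uniformly from $\{0,\dots,2^{j-1}-1\}$. It observes the three states appearing in $\zeta_{j,k}$. Each trajectory receives $m=\lfloor(K-2)/3\rfloor\ge K/7$ independent probes $(j_i,k_i)$, and its endpoints are observed. This uses at most $K$ noise levels. By (3),
$$\widehat r_\ell(h,g)=r_0(h,g)+\frac1m\sum_{i=1}^mD\,2^{j_i-1}\zeta_{j_i,k_i}\mathbf 1\{j_i\le\ell\}\tag{4}$$
has mean $r_\ell(h,g)$ given the labeled trajectory. Set $\Gamma=1+D^2/m$.

**Uniform design.** If a uniform grid with $K\ge2^D$ steps is observed, set $\widehat r_\ell=r_\ell$ and $\Gamma=1$.

**Selection.** Choose a finite net $\mathcal G\subset\mathcal F$ and an odd integer $B\le n$. Form $B$ disjoint blocks of $\lfloor n/B\rfloor$ trajectories, and let $\overline r_\ell^{\,i}$ be the average of $\widehat r_\ell$ over block $i$. Define
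$$
\widehat T(h,u)=\operatorname*{median}_{i\le B}\Big\{\max_{\ell\le D}\overline r^{\,i}_\ell(h,h-u)-\max_{\ell\le D}\overline r^{\,i}_\ell(u,u-h)\Big\},
\qquad
\widehat f\in\operatorname*{arg\,min}_{h\in\mathcal G}\max_{u\in\mathcal G}\widehat T(h,u).\tag{5}
$$
The variance of (4) depends on the increments of $g$ at every scale, which its energy norm need not control. Maximizing over $\ell$ produces a signal of order $\|g\|_{(D)}^2$, and the same quantity controls that variance.

### 3.2 Statistical error over an arbitrary class

**Theorem 1 (Oracle inequality).** *Suppose Assumptions 1 and 2 hold. Let $n\ge4$, $K\ge5$, $0<\delta<1$ and $H=\log N(\mathcal F,\|\cdot\|_\infty,L/n^2)<\infty$. Use the random design with $D=\lceil\log_2n\rceil$, a net $\mathcal G$ attaining this covering number, and the smallest odd $B\ge3H+\log(2/\delta)$. If $B>n$, return any element of $\mathcal F$. With probability at least $1-\delta$,*
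$$
\|\widehat f-f^*\|_{\mathscr E}^2\le C\left\{C_0^2a_{\rm app}^2+L^2\,\frac{H+\log(2/\delta)}n\Big(1+\frac{\log^2n}K\Big)\right\},\tag{6}
$$
*where $C$ depends only on $\kappa$.*

The proof is in Appendix B. A finite class has $H\le\log|\mathcal F|$. A class that is Lipschitz in $d$ bounded parameters has $H=O(d\log n)$, whether or not it is convex. When the positivity and regularity hypotheses of TDG, Theorem 3, hold, that theorem turns (6) into a bound on the terminal KL divergence of the guided sampler.

Under the covering condition behind (1), all logarithms of $n$ disappear.

**Corollary 1 (The parametric setting of TDG).** *Suppose Assumptions 1 and 2 hold. Suppose also that, for some $\bar f\in\mathcal F$, $A\ge2$ and $d\ge1$, the sets $\mathcal D(r)=\{h-\bar f:h\in\mathcal F,\ \|h-\bar f\|_{\mathscr E}\le r\}$ satisfy*
$$N(\mathcal D(r),J,\eta)\le\max\{1,(Ar/\eta)^d\}\qquad\text{for all }r,\eta>0.\tag{7}$$
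*For the random design with $K\ge5$ and the tuning in Appendix B.3, with probability at least $1-\delta$,*
$$
\|\widehat f-f^*\|_{\mathscr E}^2\le C\left\{C_0^2a_{\rm app}^2+\|\bar f-f^*\|_{\mathscr E}^2+L^2\,\frac{d\log A+\log(2/\delta)}n\Big(1+\frac{\log^2A}K\Big)\right\}.
$$
*On a uniform grid with $K\ge CA^2$ steps, the same bound holds without the last factor. Here $C$ depends only on $\kappa$.*

In TDG, $\bar f$ is the population TD solution, and Theorem 1 of that paper gives $\|\bar f-f^*\|_{\mathscr E}\lesssim a_{\rm app}$. Corollary 1 then yields (1) without the term $K^{-2}$. For comparison, the proof in TDG gives order $A^2(d/n+K^{-2})$. On uniform grids with $K<CA^2$, every member of $\mathcal F$ satisfies (1) for a suitable $C_A$.

### 3.3 Lower bounds

A *$K$-level learner* knows $\mathcal F$ but not the drifts. For each trajectory, it chooses at most $K$ times, using earlier trajectories and independent randomness. It then sees $Q$ and the full state at those times. Its output need not belong to $\mathcal F$.

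Call a model *admissible* for $\mathcal F$ if Assumptions 1 and 2 hold with $a_t=I$, $L=3$ and $M_4\le3$, and if $Q\in\{0,1\}$ and $f^*\in\mathcal F$.

**Theorem 2 (Necessary number of noise levels).** *There are universal constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$.*

*(a) For all integers $K\ge1$ and $1\le d\le n^{1/3}$, there are a dimension $p$ and a class of $2^d$ functions such that every $K$-level learner has, in some admissible model,*
$$\mathbb P\left\{\|\widehat f-f^*\|_{\mathscr E}^2\ge c\,\frac dn\Big(1+\frac{\log^2n}K\Big)\right\}\ge\frac14.$$

*(b) For $K\le n$, there is a class of two functions such that every learner using the uniform grid with $K$ steps has, in some admissible model,*
$$\mathbb P\left\{\|\widehat f-f^*\|_{\mathscr E}^2\ge\frac c{K\sqrt{n\log n}}\right\}\ge\frac14.$$

Appendix C gives the proof. For admissible models, $a_{\rm app}=0$ and the constants in (6) are universal. Hence, for $K\ge5$ and $d\le n^{1/3}$, the worst-case rate over classes of size $2^d$ is exactly of order $\frac dn(1+\frac{\log^2n}K)$.

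## 4 Conclusion

Discretization need not add an error term to TD guidance. With random dyadic probes, a budget of $K$ noise levels multiplies the statistical error by $1+\log^2n/K$, and this factor is optimal.

The results have three limitations. First, (5) is a finite search, and we do not claim that it runs in polynomial time. Second, the lower bounds concern learners that know neither drift; a learner that can resimulate the noising process has more information. Third, Theorem 2(a) lets the dimension grow with $n$ and does not cover times chosen adaptively within a single trajectory.

## References

- Anonymous (2026). Temporal-difference guidance for diffusion models. Submitted to ICLR 2027.
- T. Cai and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.
- J. Chang, C. Duan, Y. Jiao, R. Li, Y. Xu and J. Z. Yang (2026). Inference-time alignment for diffusion models via variationally stable Doob's matching. arXiv:2601.06514.
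- M. Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- U. Haussmann and É. Pardoux (1986). Time reversal of diffusions. *Ann. Probab.* 14.
- Y. Jia and X. Y. Zhou (2022). Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. *JMLR* 23.
- G. Lecué and M. Lerasle (2020). Robust machine learning by median-of-means: theory and practice. *Ann. Statist.* 48.
- G. Lugosi and S. Mendelson (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22.
- T. Lyons and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- W. Mou (2025a). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.
- W. Mou (2025b). Is RL fine-tuning harder than regression? A PDE learning approach for diffusion models. arXiv:2509.02528.
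- W. Mou (2026). Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.
- W. Mou and Y. Zhu (2024). On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966.
- C.-H. Rhee and P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- D. Suchkov (2026). WEIRDO: weak residual regularized Doob's h-transform diffusion alignment. arXiv:2609.39531.
- L. C. Young (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67.
- Z. Zhang et al. (2022). Managing temporal resolution in continuous value estimation: a fundamental trade-off. arXiv:2212.08949.
- R. Zhao et al. (2025). Instance-dependent continuous-time reinforcement learning via maximum likelihood estimation. arXiv:2508.02103.

## A The population bounds

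We prove Proposition 1. If $J(h)<\infty$ and $t<t'$, Itô's formula gives
$$h[t']-h[t]=M_{t,t'}+\int_t^{t'}R^+h[\tau]\,d\tau,\qquad M_{t,t'}=\int_t^{t'}\nabla h[\tau]^\top\sigma_\tau\,dW_\tau.\tag{8}$$
The conditional Itô isometry and Minkowski's inequality imply
$$\mathbb E\big[(h[t']-h[t])^2\mid X_{[0,t]}\big]\le J(h)^2(t'-t).\tag{9}$$

Let $g^\ell$ be the step process equal to $g[t_{\ell,k}]$ on $[t_{\ell,k},t_{\ell,k+1})$. Nesting gives $\|g^\ell-g^{\ell-1}\|_{L^2}^2\le2^{1-\ell}V_\ell(g)$. Therefore
$$\|g^\ell\|_{L^2}\le\Big(1+\sum_{j\ge1}2^{(1-j)/2}\Big)\|g\|_{(D)}\le5\|g\|_{(D)}.\tag{10}$$

**Part 1.** Summing $2(x-y)x=x^2-y^2+(x-y)^2$ along the grid yields
$$2\mathfrak B_\ell(g,g)=\|g[0]\|_2^2+\|g[1]\|_2^2+V_\ell(g).$$

**Part 2.** Cauchy–Schwarz gives $|\mathfrak B_0(e,g)|\le\|e\|_{(D)}\|g\|_{(D)}$. By (3), each further level $j$ adds at most $\sqrt{V_j(e)V_j(g)}$.

**Part 3.** First let $e$ be smooth with compact spatial support. Itô's formula for the noising process gives
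$$e[t]-e[t']=\widetilde M_{t,t'}+\int_t^{t'}R^-e[\tau]\,d\tau,$$
where $\mathbb E[\widetilde M_{t,t'}\mid X_{t'}]=0$ and $\mathbb E\widetilde M_{t,t'}^2=\int_t^{t'}\|\sigma^\top\nabla e[\tau]\|_2^2d\tau$. Subtracting this from Itô's formula in sampling time,
$$e[t']-e[t]=\tfrac12\big(M_{t,t'}-\widetilde M_{t,t'}\big)+\int_t^{t'}(\partial_te+w\cdot\nabla e)[\tau]\,d\tau.\tag{11}$$
Since $\mathbb E\,g[t]M_{t,t'}=0$ and $\mathbb E\,g[t']\widetilde M_{t,t'}=0$,
$$
\mathbb E\,g[t]\big(e[t']-e[t]\big)=\tfrac12\mathbb E\big(g[t']-g[t]\big)\widetilde M_{t,t'}+\mathbb E\int_t^{t'}g[t]\,(\partial_te+w\cdot\nabla e)[\tau]\,d\tau.
$$
Sum over the grid and apply Cauchy–Schwarz:
$$
|\mathfrak B_\ell(e,g)|\le\|e[1]\|_2\|g[1]\|_2+\tfrac12\sqrt{\Lambda V_\ell(g)}\,\|\nabla e\|_{L^2}+\|g^\ell\|_{L^2}\|\partial_te+w\cdot\nabla e\|_{L^2}.
$$
Hölder's inequality bounds the last norm by $(1+M_4)\|e\|_{\mathscr V}$. Together with (10), this gives $|\mathfrak B_\ell(e,g)|\le C_0\|e\|_{\mathscr V}\|g\|_{(D)}$.

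Now take such functions $e_i\to v-f^*$ in $\mathscr V$. By (11), $e_i[t]$ converges in $L^2(\mathbb P)$, uniformly in $t$, to an $L^2$-continuous process $Z_t$. We have $f^*[t]=v[t]-Z_t$ at both endpoints and for almost every $t$. The right side is $L^2$-continuous by (9). Because $f^*[\cdot]$ is a martingale,
$$\|f^*[t]-f^*[t_-]\|_2\le\|f^*[t_+]-f^*[t_-]\|_2\qquad(t_-<t<t_+).$$
Letting $t_\pm\to t$ through times where equality holds shows that $f^*[t]=v[t]-Z_t$ for every $t$. The bound therefore passes to the limit.

**Part 4.** Inequalities (9) and (10) give $\|g\|_{L^2}\le5\|g\|_{(D)}+2^{(1-D)/2}J(g)$. Apply (8) on each interval of level $D$. The squared lengths of these intervals sum to at most $2^{1-D}$, so the Itô isometry and the triangle inequality give
$$\sqrt\kappa\,\|\nabla g\|_{L^2}\le\sqrt{V_D(g)}+2^{(1-D)/2}\|R^+g\|_\infty.$$
The endpoint terms are already part of $\|g\|_{(D)}$. ∎

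## B Proofs of the upper bounds

Both upper bounds follow from one localized statement, valid for either design. Put $s=L\sqrt{\Gamma B/n}$.

**Theorem 3 (Localized bound).** *Suppose Assumptions 1 and 2 hold and $\mathcal G$ is a $2^{-D}s$-net of $\mathcal F$ in the uniform norm. Let $v\in\mathcal F$ and $r\ge s$ be deterministic and satisfy*
$$\#\{h\in\mathcal G:\|h-v\|_{(D)}\le x\}\le(2x/s)^{B/2}\qquad\text{for all }x\ge r.\tag{12}$$
*Then, for a universal constant $C$, with probability at least $1-e^{-B}$,*
$$\|\widehat f-v\|_{(D)}\le10C_0\|v-f^*\|_{\mathscr V}+Cr.$$

Its proof uses the following moment bound, established in Appendix B.1.

**Lemma 1 (Fluctuations at all levels).** *Let $h\in\mathcal F$, let $g$ be bounded, and let $\overline r_\ell$ average $\widehat r_\ell$ over $n'$ independent trajectories. Then*
$$\Big\|\max_{\ell\le D}\big|\overline r_\ell(h,g)-\mathfrak B_\ell(h-f^*,g)\big|\Big\|_2\le11L\sqrt{\Gamma/n'}\,\|g\|_{(D)}.$$

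*Proof of Theorem 3.* Choose $u\in\mathcal G$ with $\|u-v\|_\infty\le2^{-D}s$. Then $\|u-v\|_{(D)}\le3\cdot2^{-D/2}s$. Since $(D+1)2^{-D/2}\le3/2$, parts 2 and 3 of Proposition 1 give
$$|\mathfrak B_\ell(u-f^*,g)|\le\alpha\|g\|_{(D)},\qquad\alpha:=C_0\|v-f^*\|_{\mathscr V}+5s.$$
For $h\in\mathcal G$, put $x_h=\|h-u\|_{(D)}$. By part 1, the population comparison satisfies
$$T(h,u):=\max_\ell\mathfrak B_\ell(h-f^*,h-u)-\max_\ell\mathfrak B_\ell(u-f^*,u-h)\ge\tfrac12x_h^2-2\alpha x_h.$$
Each block has at least $n/(2B)$ trajectories. By Lemma 1, each block statistic in (5) is within $32sx_h$ of $T(h,u)$ in $L^2(\mathbb P)$.

Let $r_1=2^{j_0}r$, where $j_0\ge1$ is fixed below, and let $y_h=\max\{x_h,r_1\}$. By Chebyshev's inequality, a block deviates by more than $y_h^2/4$ with probability at most $(128s/y_h)^2$. The median can deviate this much only if at least half the blocks do. Hence
$$\mathbb P\big\{\widehat T(h,u)<T(h,u)-y_h^2/4\big\}\le(256s/y_h)^B.$$
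If $2^jr\le y_h<2^{j+1}r$ with $j\ge j_0$, then $\|h-v\|_{(D)}\le2^{j+2}r$. By (12) and $r\ge s$, the sum of the failure probabilities is at most
$$
\sum_{j\ge j_0}\Big(\frac{2^{j+3}r}s\Big)^{B/2}\Big(\frac{256s}{2^jr}\Big)^B\le\Big(\sum_{j\ge j_0}2^{10-j/2}\Big)^B.
$$
A universal choice of $j_0$ makes this at most $e^{-B}$.

Outside these events, every $h\in\mathcal G$ satisfies
$$\widehat T(h,u)\ge\tfrac14x_h^2-2\alpha x_h-\tfrac14r_1^2\ge-4\alpha^2-\tfrac14r_1^2.$$
Because $\widehat T$ is antisymmetric, the definition of $\widehat f$ gives
$$\widehat T(\widehat f,u)\le\max_h\widehat T(u,h)\le4\alpha^2+r_1^2/4.$$
Thus $x_{\widehat f}^2-8\alpha x_{\widehat f}\le16\alpha^2+2r_1^2$, so $x_{\widehat f}\le10\alpha+2r_1$. Adding $\|u-v\|_{(D)}\le3s$ finishes the proof. ∎

### B.1 Proof of Lemma 1

In $\zeta_{\ell,k}$, the increment of $g$ is known before the increment of $h$ begins. So (9) gives
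$$\sum_k\mathbb E\zeta_{\ell,k}^2\le2^{1-\ell}L^2V_\ell(g).\tag{13}$$
To bound $\sum_k\zeta_{\ell,k}$, split each increment of $h$ as in (8). The martingale contributions are orthogonal, and their sum has second moment at most $2^{1-\ell}L^2V_\ell(g)$. Each drift increment is at most $2^{1-\ell}L$. Cauchy–Schwarz over the $2^{\ell-1}$ terms therefore gives the same bound for the sum of the drift contributions. Thus
$$\|r_\ell-r_{\ell-1}\|_2\le2L\,2^{(1-\ell)/2}\|g\|_{(D)}.$$
Also $\|r_0\|_2\le3L\|g\|_{(D)}$, by (9) and Assumption 2. These bounds sum to at most $10L\|g\|_{(D)}$. Bounding a maximum of partial sums by the sum of absolute values, the averages of the full residuals $r_\ell$ have maximal deviation at most $10L\|g\|_{(D)}/\sqrt{n'}$ in $L^2(\mathbb P)$. This settles the uniform design.

For the random design, enumerate all $n'm$ probes and put $Z_i=D2^{j_i-1}\zeta_{j_i,k_i}$. By (13),
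$$\mathbb EZ_i^2=D\sum_{\ell=1}^D2^{\ell-1}\sum_k\mathbb E\zeta_{\ell,k}^2\le D^2L^2\|g\|_{(D)}^2.$$
The probes are independent given the trajectories. Symmetrization with independent signs $\varepsilon_i$ bounds the maximal probing error in $L^2(\mathbb P)$ by
$$\frac2{n'm}\Big\|\max_\ell\Big|\sum_i\varepsilon_iZ_i\mathbf 1\{j_i\le\ell\}\Big|\Big\|_2.$$
Given everything except the signs, the sum is a martingale in $\ell$. Doob's inequality bounds the display by $4LD\|g\|_{(D)}/\sqrt{n'm}$. Finally, $10+4D/\sqrt m\le11\sqrt\Gamma$. ∎

### B.2 Proof of Theorem 1

The energy diameter of $\mathcal F$ is at most $2L\sqrt{3+1/\kappa}$, which handles the case $B>n$.

Otherwise, $2^{-D}s\ge L/(2n^{3/2})\ge L/n^2$, so $\mathcal G$ is a fine enough net. Since $|\mathcal G|=e^H\le2^{B/2}$, condition (12) holds with $r=s$. Choose $v$ with $\|v-f^*\|_{\mathscr V}\le a_{\rm app}+s/C_0$. We have $2^{-D/2}J(\widehat f-v)\le2s$, so Theorem 3 and Proposition 1(4) give
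$$\|\widehat f-f^*\|_{\mathscr E}\le C(C_0a_{\rm app}+s).$$
Substituting $B$, $D$ and $m\ge K/7$ yields (6). ∎

### B.3 Proof of Corollary 1

Take $D=\lceil2\log_2(4c_\kappa A)\rceil$, so that $2^D\le32c_\kappa^2A^2$. Let $B$ be the smallest odd integer with
$$B\ge2d\log_2(10c_\kappa A2^D)+\log(2/\delta).$$
If $B>n$, return any element of $\mathcal F$, as before. Otherwise, let $\mathcal G$ be a maximal subset of $\mathcal F$ whose pairwise uniform distances exceed $2^{-D}s$. It is a $2^{-D}s$-net, and it is finite by (7).

A single $J$-ball of radius $Ar$ covers $\mathcal D(r)$, which contains $0$. Hence $J(h-\bar f)\le2A\|h-\bar f\|_{\mathscr E}$ for $h\in\mathcal F$. For $h,v\in\mathcal F$, Proposition 1(4) then gives
$$\|h-v\|_{\mathscr E}\le c_\kappa\|h-v\|_{(D)}+\tfrac12\|h-\bar f\|_{\mathscr E}+\tfrac12\|v-\bar f\|_{\mathscr E}.$$
By the triangle inequality,
$$\|h-\bar f\|_{\mathscr E}\le2c_\kappa\|h-v\|_{(D)}+3\|v-\bar f\|_{\mathscr E}.\tag{14}$$

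Choose $v$ as in Appendix B.2 and put $r=s+\|v-\bar f\|_{\mathscr E}$. For $x\ge r$, (14) places the points counted in (12) inside $\bar f+\mathcal D(5c_\kappa x)$. A $J$-ball of radius $2^{-D}s/2$ contains at most one of them. Their number is therefore at most
$$(10c_\kappa A2^Dx/s)^d\le(2x/s)^{B/2}.$$
Apply Theorem 3, and then (14) with $h=\widehat f$. This gives
$$\|\widehat f-f^*\|_{\mathscr E}\le C\big(C_0a_{\rm app}+\|\bar f-f^*\|_{\mathscr E}+s\big),$$
which is the claim for both designs. ∎

## C Proofs of the lower bounds

We perturb a Brownian motion by a drift spread over many time scales, so that no single observation interval reveals much about it. All constants in this appendix are universal.

**Construction.** Fix $\epsilon>0$, rates $\omega_1,\dots,\omega_S\ge1$, and weights $c_j>0$ with $\sum_jc_j^2=1$. Put $\Omega=\sum_j\omega_j$ and $z_0=C_1\sqrt{\log n}$, with $C_1$ large. We require
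$$d\Omega\le n^2,\qquad\epsilon\,d\,z_0\sqrt\Omega\le1.\tag{15}$$
In particular, $\epsilon^2d\le1$. Let $\psi$ be smooth and odd, with $0\le\psi'\le1$, $\psi(z)=z$ for $|z|\le z_0$, and $\psi'(z)=0$ for $|z|\ge2z_0$. Write $\phi_j(u)=\sqrt{\omega_j}\,\psi(\sqrt{\omega_j}u)$.

For $i\le d$ and $j\le S$, take independent stationary diffusions $U_{ij}$, and define $G_i$ and $P_i$, by
$$dU_{ij}=-\phi_j(U_{ij})\,dt+dW_{ij},\qquad G_i=\sum_jc_jU_{ij},\qquad P_i=\sum_jc_j\phi_j(U_{ij}).$$
In the model indexed by $\xi\in\{-1,1\}^d$, let
$$dY=\epsilon\,\xi\cdot P\,dt+dW_0.$$
Here $W_0$, $Y_0$ and $U$ are independent. The variable $Y_0$ has density $\varphi(y)\propto1/\cosh(y/\tau)$, for a large $\tau$ chosen in Appendix C.1. The class consists of the $2^d$ functions
$$f_t^\xi=\tfrac12+\tfrac14e^{-(1+\epsilon^2d)(1-t)/2}\sin(Y+\epsilon\,\xi\cdot G).$$
Given the path, $Q$ is Bernoulli with mean $f^\xi[1]$. The process $Y+\epsilon\xi\cdot G$ is a Brownian motion with variance rate $1+\epsilon^2d$. Hence $f^*=f^\xi$ in model $\xi$.

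**Concealment.** Rotate $U$ orthogonally into $(G,U^\perp)$. Place $U^\perp$ at position $\iota$ among $n_*$ coordinate blocks of the same size. Fill the other blocks with independent stationary solutions of $dZ=-\psi(Z)dt+dW$. The state consists of $Y$, $G$ and these blocks, and models are indexed by $(\xi,\iota)$. When $S=1$, no blocks are needed.

**Lemma 2 (Admissibility).** *For large enough $\tau$, all these models are admissible.*

The *Gaussian model* is the law of $(Y,G,Q)$ obtained by replacing $\psi$ with the identity.

**Lemma 3 (Reduction).** *Let $n_*$ be large enough and let $\iota$ be uniform. For every $\xi$, the law of $n+1$ complete labeled trajectories is within total variation $0.04$ of the following law: $(Y,G,Q)$ follows the Gaussian model, and the remaining coordinates are independent noise whose law does not depend on $\xi$.*

**Lemma 4 (Information per trajectory).** *In the Gaussian model, observe $Q$ and $(Y,G)$ at times $0=t_0<\dots<t_\nu=1$, with gaps $\Delta_k$. If $\xi$ and $\xi'$ differ in one coordinate, the KL divergence between the observation laws is at most $2\epsilon^2\mathcal I$, where one may take*

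1. *$\mathcal I=1$, if $S=1$ and $\omega_1=1$;*
2. *$\mathcal I=\omega^{-1}\big(\frac12+2\sum_k\Delta_k^{-1}\big)$, if $S=1$ and $\omega_1=\omega$;*
3. *$\mathcal I=514\,\nu/S^2$, if $\omega_j=2^j$ and $c_j^2=2j/(S(S+1))$.*

The lemmas are proved in Appendices C.1–C.3.

*Proof of Theorem 2.* Draw $(\xi,\iota)$ uniformly. After training, observe an additional trajectory at one independent time $t$, uniform on $[1/3,2/3]$. Let $\widehat\xi$ minimize $|\nabla\widehat f-\nabla f^{\xi'}|$ over $\xi'$ at this test point.

Suppose $\mathcal I\le\overline{\mathcal I}$ for all the observation schedules involved, after adding the times $0$ and $1$. Set
$$\epsilon^2=\frac1{200\,n\,\overline{\mathcal I}},$$
and suppose for now that (15) holds.

In the Gaussian model, the chain rule bounds the KL divergence between neighboring $\xi$ by $2\epsilon^2(n+1)\overline{\mathcal I}\le0.02$. This allows the times to depend on earlier trajectories. By Pinsker's inequality, their total variation is at most $0.1$. Each coordinate of $\widehat\xi$ is therefore wrong with probability at least $0.45$.

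Let $k$ be the number of wrong coordinates. Lemma 3 gives $\mathbb Ek\ge0.4d$ in the actual models. Put $\Pi=\mathbb E[k/d\mid\xi,\iota,\widehat f]$. Since $\Pi\le1$, we obtain $\mathbb P(\Pi\ge0.2)\ge1/4$.

At the test point, $\nabla f^\xi=\theta(1,\epsilon\xi,0)$ and $\nabla f^{\widehat\xi}=\theta'(1,\epsilon\widehat\xi,0)$ for scalars $\theta,\theta'$. Since $\epsilon^2k\le1$, the definition of $\widehat\xi$ gives
$$4|\nabla\widehat f-\nabla f^\xi|^2\ge(\theta-\theta')^2+\epsilon^2k(\theta+\theta')^2\ge2\epsilon^2k\,\theta^2.$$
Here $|\theta|\ge|\cos(Y_t+\epsilon\xi\cdot G_t)|/(4e)$. The argument of the cosine contains the independent Gaussian summand $W_0(t)$, whose variance is at least $1/3$. So there is a universal $c_2>0$ with $\mathbb P(\theta^2<c_2)\le0.1$ in every model. The test point is independent of $\widehat f$ given the model. On the event $\{\Pi\ge0.2\}$, it follows that
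$$\|\widehat f-f^\xi\|_{\mathscr E}^2\ge\tfrac16c_2\epsilon^2d\,(\Pi-0.1)\ge\frac{c\,d}{n\,\overline{\mathcal I}}.\tag{16}$$
Thus (16) has probability at least $1/4$ in some fixed model. It remains to choose the parameters and check (15) for large $n$.

- **Part (a), $K\ge\log^2n$.** Use case 1 of Lemma 4, with $\overline{\mathcal I}=1$. Condition (15) holds because $d\le n^{1/3}$. The bound (16) has order $d/n$.
- **Part (a), $K<\log^2n$.** Use case 3, with $S=\lfloor\frac14\log_2n\rfloor$ and $\overline{\mathcal I}=514(K+1)/S^2$. Then $\Omega\le2n^{1/4}$ and $\epsilon dz_0\sqrt\Omega=O(n^{-1/24}\log^{3/2}n)$. The bound has order $d\log^2n/(nK)$.
- **Part (b).** Use case 2, with $d=1$ and $\omega=K\sqrt n/z_0$. Both the uniform grid and the test point allow $\overline{\mathcal I}=13K^2/\omega$. Then $1\le\omega\le n^2$ and $\epsilon^2z_0^2\omega=1/2600$. The bound has order $1/(K\sqrt{n\log n})$. ∎

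### C.1 Proof of Lemma 2

Write $\beta(U)=\epsilon\xi\cdot P$. Cauchy–Schwarz gives $|P_i|\le2z_0\sqrt\Omega$, so $|\beta|\le2$ by (15). Every candidate has $|f^{\xi'}|\le3/4$ and $|\nabla f^{\xi'}|\le\sqrt2/4$. In model $\xi$,
$$|R^+f^{\xi'}|=|\partial_yf^{\xi'}|\,|\epsilon(\xi-\xi')\cdot P|\le1.$$
Hence $J(f^{\xi'})\le3$. The candidates are smooth with bounded derivatives, so spatial cutoffs show that they belong to $\mathscr V$.

Let $\pi$ be the stationary density of $U$. The drift of $U$ is $\frac12\nabla\log\pi$, and $U$ is reversible. Therefore $(Y_t,U_t)$ has density $\pi(u)\vartheta_t(y,u)$, where
$$\vartheta_t(y,u)=\mathbb E\,\varphi\Big(y-W_0(t)-\int_0^t\beta(U^u_{t'})\,dt'\Big)$$
and $U^u$ starts at $u$. The drift has bounded derivatives of all orders, so $\vartheta$ is smooth in $(y,u)$. It is also positive.

The flow $u\mapsto U_t^u$ is $1$-Lipschitz because $\psi$ is nondecreasing. Since $|\varphi'|\le\varphi/\tau$, we obtain
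$$|\nabla\log\vartheta_t|\le\frac{1+\operatorname{Lip}\beta}\tau\le1$$
for all $\xi$, once $\tau$ is large.

We use the time-reversal theorem of Haussmann & Pardoux (1986). If a diffusion has identity diffusion matrix, Lipschitz drift, and a positive density that is locally bounded together with its gradient, then its reversal is a diffusion with drift $-b+\nabla\log\rho$. Our process thus fits Section 2. Its current velocity is $w=(\beta,0)-\frac12\nabla\log\vartheta$, so $|w|\le5/2$.

Orthogonal rotations preserve all these bounds. The added blocks are stationary and reversible, so they contribute nothing to $w$, and the candidates do not depend on them. ∎

The identity $R^-=R^+-2(\partial_t+w\cdot\nabla)$ shows that the candidates are also uniformly bounded in the stronger regularity norm of TDG.

### C.2 Proof of Lemma 3

Let $\mathcal O$ collect the paths of $(Y,G)$ and the labels of all $n+1$ trajectories. Let $\mathcal U$ collect their $U^\perp$ paths. Let $\mu$ be the law of $n+1$ paths of one added block.

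All drifts are bounded, all initial densities are positive, and the label probabilities lie in $[1/4,3/4]$. By Girsanov's theorem, the law of $(\mathcal O,\mathcal U)$ is equivalent to a product of Wiener measures with Gaussian starting points and fair coins. The same is true of $\operatorname{Law}(\mathcal O)\otimes\mu$. So the former has a density $q(o,u)$ with respect to the latter, and $\int q(o,u)\,\mu(du)=1$ for almost every $o$.

With $\iota$ uniform, the density of all the data with respect to $\operatorname{Law}(\mathcal O)\otimes\mu^{\otimes n_*}$ is
$$\frac1{n_*}\sum_{l=1}^{n_*}q(o,u_l).$$
For almost every $o$, this tends to $1$ in $L^1$ by the law of large numbers. The conditional $L^1$ distance is at most $2$, so dominated convergence applies. There are finitely many $\xi$, and thus one $n_*$ makes the total variation at most $0.02$ for all of them.

It remains to remove the truncation. The stationary density of $\sqrt{\omega_j}U_{ij}$ is proportional to $\exp(-2\int_0^z\psi)$. It is within total variation $Ce^{-z_0^2}$ of $N(0,1/2)$. Couple the starting points accordingly and use the same Brownian motions. The truncated and Gaussian paths then agree until $|\sqrt{\omega_j}U_{ij}|$ exceeds $z_0$.

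In the Gaussian model, $\sqrt{\omega_j}U_{ij}(t)$ has the law of the stationary process $e^{-x}W(e^{2x})/\sqrt2$ at $x=\omega_jt$. By the reflection principle, its absolute value exceeds $z_0$ on a given unit $x$-interval with probability at most $Ce^{-cz_0^2}$. A union bound gives total coupling failure probability at most $Cnd\Omega e^{-cz_0^2}$. By (15), this is at most $0.02$ when $C_1$ is large. When the $U$ paths agree, $Y$ and $Q$ can be coupled to agree as well. ∎

### C.3 Proof of Lemma 4

Put $I_{ik}=\int_{t_k}^{t_{k+1}}P_i\,dt$, and let $\widehat I_{ik}$ be its conditional mean given the observed values of $G$. The vectors $I_i-\widehat I_i$ are centered Gaussian, mutually independent, and independent of those values. Their signed sum therefore has a law that does not depend on $\xi$.

Given $Y_0$ and the observed values of $G$, the increments of $Y$ are thus Gaussian with mean $\epsilon\sum_i\xi_i\widehat I_i$. Their covariance does not depend on $\xi$ and dominates $\operatorname{diag}(\Delta_k)$. Flipping $\xi_i$ contributes at most $2\epsilon^2\sum_k\mathbb E\widehat I_{ik}^2/\Delta_k$ to the divergence.

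The two label probabilities lie in $[1/4,3/4]$ and differ by at most $\epsilon|G_i(1)|/2$. Bounding KL by $\chi^2$, the label contributes at most $\frac43\epsilon^2\mathbb EG_i(1)^2$. Dropping the index $i$, it suffices to prove
$$\sum_k\frac{\mathbb E\widehat I_k^2}{\Delta_k}+\mathbb EG(1)^2\le\mathcal I.\tag{17}$$

**Case 1.** We have $\mathbb E\widehat I_k^2\le\mathbb EI_k^2\le\Delta_k^2/2$ and $\mathbb EG^2=1/2$.

**Case 2.** Integrating the mean of the Ornstein–Uhlenbeck bridge gives
$$\widehat I_k=\tanh(\omega\Delta_k/2)\,\big(U(t_k)+U(t_{k+1})\big).$$
So $\mathbb E\widehat I_k^2\le2/\omega$, while $\mathbb EG^2=1/(2\omega)$.

**Case 3.** Write $c_j^2=\gamma j$, where $\gamma\le2/S^2$. The covariance of $U_j$ at lag $t$ is $\frac1{2\pi}\int e^{\mathrm izt}(z^2+\omega_j^2)^{-1}dz$. Hence the spectral density of $G$ and the cross-spectral density of $(P,G)$ are
$$F(z)=\gamma\sum_{j\le S}\frac j{z^2+4^j},\qquad F_1(z)=\gamma\sum_{j\le S}\frac{j\,2^j}{z^2+4^j}.$$
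Let $x=\max\{|z|,2\}$ and $l=\min\{S,\lfloor\log_2x\rfloor\}\ge1$. For $j\le l$, we have $x^2\le z^2+4^j\le2x^2$. Thus $F(z)\ge\gamma l^2/(4x^2)$, and the terms with $j\le l$ contribute at most $2\gamma l/x$ to $F_1(z)$.

Terms with $j>l$ occur only if $2^{l+1}>x$. They contribute at most
$$\gamma\sum_{j>l}j2^{-j}=\gamma(l+2)2^{-l}\le6\gamma l/x.$$
Consequently,
$$\sup_z\frac{F_1(z)^2}{F(z)}\le256\gamma\le\frac{512}{S^2}.$$

Let $Z=\sum_j\lambda_jG(t_j)$ and $\widehat\lambda(z)=\sum_j\lambda_je^{\mathrm izt_j}$. Let $\chi_k$ be the Fourier transform of $\mathbf 1_{[t_k,t_{k+1}]}$. Cauchy–Schwarz and Plancherel's identity give
$$|\mathbb E\,I_kZ|\le\frac1{2\pi}\int|\chi_k|\,|\widehat\lambda|\,F_1\,dz\le\frac{\sqrt{512\,\Delta_k}}S\,\|Z\|_2.$$
By Gaussianity, $\widehat I_k$ is such a linear combination. Taking $Z=\widehat I_k$ gives $\mathbb E\widehat I_k^2\le512\Delta_k/S^2$, whatever the length of the interval. Finally,
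$$\mathbb EG^2=\frac\gamma2\sum_jj2^{-j}\le\frac2{S^2}.$$
Summing over the $\nu$ intervals proves (17). ∎
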